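# The Sample Size of Product-Form Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Product-form importance sampling, also known as tensor Monte Carlo, draws $K$ values for each of $m$ latent variables and averages the importance weight over all $K^m$ recombinations. This paper determines how large $K$ must be to estimate the normalizing constant, for every target and every product proposal. We show that $K$ is sufficient if and only if the estimator has bounded variance after a small part of the target has been trimmed away. The equivalence holds up to a factor in $K$ that does not depend on the dimension, the target or the proposal. We also locate the sample size explicitly. It is at least the spread of the target, which is typically $\exp\{\max_S \mathrm{KL}(P_S\|Q_S)/|S|\}$, and it exceeds the spread by at most a factor of order $1+\mathrm{KL}(P\|Q)$. Both ends are attained. These results extend the Chatterjee–Diaconis theorem to product-form estimators. We illustrate them on Markov random fields and Gaussian targets.

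## 1. Introduction

Importance sampling is a basic tool in Bayesian model comparison, variational inference and the training of latent variable models, see [1], [2], [3]. It is expensive in high dimension. Chatterjee and Diaconis [1] proved that, when the log-weight is concentrated, about $\exp\{\mathrm{KL}(P\|Q)\}$ draws from a proposal $Q$ are necessary and sufficient for a target $P$. This number usually grows exponentially with the number $m$ of latent variables.

When $Q$ is a product measure, coordinates taken from different draws can be recombined into new draws from $Q$. A batch of size $K$ then yields $K^m$ samples, and in graphical models of small treewidth their weights can be summed by message passing. This is the principle behind tensor Monte Carlo [4], product-form estimators [5] and massively parallel inference [6], [7]. The exponential number of recombinations has been proposed as a way around the Chatterjee–Diaconis requirement [7]. To our knowledge, no necessary and sufficient condition on $K$ has been available.

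The difficulty lies in necessity. The variance gives only a sufficient condition, since it can be infinite while the estimator is accurate. The lower bound of [1] shows that a small sample misses the region where the target lives. That argument cannot be sharp here: in Example 1 the recombinations cover the support of $P$ once $K$ is of order $\ln m$, yet the estimator fails until $K$ is of order $m$.

We treat the question as a testing problem. Form a batch of $K$ vectors and shuffle each coordinate across the batch by its own uniform random permutation. Consider the hypotheses

$$H_0:\ \text{all } K \text{ vectors were drawn from } Q,\qquad H_1:\ \text{one was drawn from } P \text{ and the rest from } Q .$$

The error of the estimator equals the total variation distance between these two laws. We show that whenever trimming cannot control the variance, a randomized polynomial test detects the shuffled vector.

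### 1.1. Related work

For ordinary importance sampling, which is the case $m=1$, the sample size was found in [1] by truncating the weight. Our sufficiency argument in Theorem 1 follows theirs. Second moment bounds are surveyed in [2].

The closest work for $m>1$ is that of Kuntz, Crucinio and Johansen [5]. They established unbiasedness, consistency, asymptotic normality and an exact variance formula for product-form estimators. These results give upper bounds on the sample size for square integrable weights. They do not give lower bounds on the absolute error at a finite $K$. For a fixed number of long i.i.d. blocks, conditions with one constraint per subset of blocks are familiar from multiple-access resolvability [8]. Proposition 1 below has the same form.

The notion of spread comes from the theory of thresholds [9], [10], where planting and truncated second moments have also been used [11]. Those results determine, within a logarithmic factor, when a random set contains a given structure. Estimation requires more, namely that a weighted count of the structures concentrates. Truncated second moments are also a standard way to prove that a detection problem is hard, see for example [12]. Theorem 1 is a converse: for $H_0$ versus $H_1$, this method never loses more than a constant factor in $K$.

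Lemma 6 is a level-$d$ inequality of the kind proved by Keller, Lifshitz and Marcus [13]. We include a short proof because we need linear dependence on the spread. It uses symmetrization, a technique that in this context goes back to Bourgain [14]. Our test borrows the planar Laplace distribution from location privacy [15] and systematic sampling from [16]. The proofs rely on two published inequalities, those of Carbery and Wright [17] and of Bonami [18, Theorem 9.21], which are stated where they are used.

### 1.2. Contribution

We obtain three results.

1. We characterize the sample size by a trimmed variance, with constants that are free of the dimension. No assumption is made on the target beyond absolute continuity.
2. We prove that the sample size lies between the spread of the target and a constant times the spread multiplied by $\min\{m,1+\mathrm{KL}(P\|Q)\}$. Bounds of the same order hold for self-normalized estimates of posterior expectations.
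3. We show that both ends of this range occur, and we find the exact order for Gaussian targets whose covariance is close to that of the proposal in operator norm.

### 1.3. Organization

Section 2 defines the estimator and states the main results. Section 3 works out examples and Section 4 concludes. The proofs are in Section 5.

We write $[n]=\{1,\dots,n\}$ and $Qg=\int g\,dQ$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(Q)$. Inequalities between functions hold $Q$-almost everywhere.

## 2. The product-form estimator

Let $Q=Q_1\otimes\cdots\otimes Q_m$ be a probability measure on a product of standard Borel spaces. Let $P\ll Q$ be a probability measure with density $w=dP/dQ$. Draw independent variables $X_{j,k}\sim Q_j$ for $j\in[m]$ and $k\in[K]$. For $S\subseteq[m]$ and $\mathbf k\in[K]^S$, put $X_{\mathbf k}=(X_{j,k_j})_{j\in S}$. The product-form estimator of $Qg$ is

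$$\widehat Q_K g=K^{-m}\sum_{\mathbf k\in[K]^m} g(X_{\mathbf k}).$$

In applications $w$ is known up to a normalizing constant, and $\widehat Q_Kw$ is the ratio of the estimated constant to the true one. Its mean is one. Define the error and the sample size by

$$\mathcal E(K)=\tfrac12\,\mathbb E\big|\widehat Q_Kw-1\big|=\mathbb E\big(1-\widehat Q_Kw\big)_+,\qquad K_\varepsilon=\min\{K\ge1:\mathcal E(K)\le\varepsilon\}.$$

An error near one means that the estimate is usually a negligible fraction of the truth.

### 2.1. Three functionals of the target

Let $M_Sg$ be the function obtained from $g$ by integrating out the coordinates outside $S$. In particular $M_Sw=dP_S/dQ_S$, where $P_S$ and $Q_S$ are the marginals on $S$.

Every $g\in L^2(Q)$ has an orthogonal Hoeffding decomposition $g=\sum_{S\subseteq[m]}g_S$, see [18, Section 8.3]. The component $g_S$ depends only on $x_S$ and integrates to zero in each of those variables. Moreover $M_Sg=\sum_{A\subseteq S}g_A$. Write $g^{=d}=\sum_{|S|=d}g_S$, and for real $t\ge1$ set

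$$V_t(g)=\sum_{S\ne\emptyset}t^{-|S|}\|g_S\|^2 .$$

The variables $g_S(X_{\mathbf k})$, indexed by pairs $(S,\mathbf k)$ with $\mathbf k\in[K]^S$, are pairwise orthogonal. Indeed, for two distinct pairs some entry of the array is an argument of exactly one of the two variables, and it can be integrated out. This gives the known variance formula

$$\mathrm{Var}(\widehat Q_Kg)=V_K(g).\tag{1}$$

If a random set $\mathbf S$ contains each coordinate independently with probability $1/t$, then also

$$(Qg)^2+V_t(g)=\mathbb E\,\|M_{\mathbf S}\,g\|^2.\tag{2}$$

**Definition 1.** For real $t,r\ge1$, let

$$\tau(t)=\inf\big\{1-Qg:\ g\in L^2(Q),\ 0\le g\le w,\ V_t(g)\le1\big\},$$

$$\omega(t)=\sup\Big\{P(f\ge1):\ f\in L^2(Q),\ Qf=0,\ \sum_S t^{|S|}\|f_S\|^2\le1\Big\},$$

$$\sigma(r)=\inf\big\{1-Qg:\ 0\le g\le w,\ M_Sg\le r^{|S|}\text{ for all }S\big\}.$$

The *trimmed variance threshold* is $t_\varepsilon=\inf\{t\ge1:\tau(t)\le\varepsilon\}$. The *spread* is $r_\varepsilon=\inf\{r\ge1:\sigma(r)\le\varepsilon\}$.

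Thus $\tau(t)$ is the target mass that must be removed to bring the variance at sample size $t$ down to one. The function $\omega$ is its dual, and any admissible $f$ will certify a lower bound on the error. All three functions are nonincreasing. Both thresholds are finite for $\varepsilon>0$, because $\min\{w,u\}$ is admissible for $\tau(u)$ and for $\sigma(u)$.

### 2.2. The sample size up to a constant

The following theorem is our main result. It is proved in Appendix A.

**Theorem 1.** *There is a universal constant $C\ge1$ such that, for all $m$, $P$, $Q$, integers $K\ge1$ and reals $t\ge1$, we have $\tau(t)\le\omega(t)$ and*

$$\omega(t)-C\,(K/t)^{1/3}\ \le\ \mathcal E(K)\ \le\ \tau(t)+(t/K)^{1/2}.\tag{3}$$

*Consequently, for $0<\eta<\min\{\varepsilon,1-\varepsilon\}$,*

$$(\eta/C)^3\;t_{\varepsilon+\eta}\ \le\ K_\varepsilon\ \le\ 2\eta^{-2}\;t_{\varepsilon-\eta}.\tag{4}$$

**Remarks:**

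1. Up to an additive error $\eta$ and a rescaling of the argument that depends only on $\eta$, the curves $\mathcal E$, $\tau$ and $\omega$ coincide. The theorem therefore describes the whole transition from failure to success.
2. The trimming acts on the target alone. It is never necessary to condition on the random array, even though its $K^m$ terms are strongly dependent.

### 2.3. Explicit bounds

The next theorem compares the sample size with the spread. Its proof is in Appendix B.

**Theorem 2.** *For all $K\ge1$, $r\ge1$ and $D\ge0$,*

$$\sigma(K)\le\mathcal E(K),\qquad \tau(2mr)\le\sigma(r),\qquad \tau\big(16r(1+D)\big)\le\sigma(r)+P(\ln w>D).\tag{5}$$

*Consequently, for $0<2\eta<\varepsilon<1$,*

$$r_\varepsilon\ \le\ K_\varepsilon\ \le\ 33\,\eta^{-3}\;r_{\varepsilon-2\eta}\,\min\big\{m,\ 1+\mathrm{KL}(P\|Q)\big\}.\tag{6}$$

In the regime of [1], the factor $1+\mathrm{KL}(P\|Q)$ is about the logarithm of the sample size of ordinary importance sampling. The spread can be read off from the marginals, as we show in Appendix C.

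**Proposition 1.** *Suppose that $\mathrm{KL}(P\|Q)<\infty$, and set*

$$\Lambda=\max_{S\ne\emptyset}\frac{\mathrm{KL}(P_S\|Q_S)}{|S|}.$$

*Assume that, with $P$-probability at least $1-\beta$, the bound $|\ln M_Sw-\mathrm{KL}(P_S\|Q_S)|\le s|S|$ holds simultaneously for all $S$. Then, for $\beta\le\varepsilon<1-\beta$,*

$$(1-\beta-\varepsilon)\,e^{\Lambda-s}\le r_\varepsilon\le e^{\Lambda+s}.$$

Counting the recombinations as independent samples would suggest the condition $K^m\ge \exp\{\mathrm{KL}(P\|Q)\}$. That condition accounts only for $S=[m]$ in the definition of $\Lambda$.

### 2.4. Posterior expectations

The self-normalized estimator of $P\varphi$ is $\widehat P_K\varphi=\widehat Q_K(w\varphi)/\widehat Q_Kw$, taken to be zero when the denominator vanishes. The following is also proved in Appendix C.

**Proposition 2.** *For all $K\ge1$ and $t\ge1$,*

$$\sigma(K)\ \le\ \sup_{0\le\varphi\le1}\mathbb E\big|\widehat P_K\varphi-P\varphi\big|\ \le\ 4\tau(t)+4(t/K)^{1/2}.$$

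Together with (5), this places the self-normalized sample size in the same range as (6), after adjusting constants and accuracy levels.

## 3. Case Study

In this section $\varepsilon\in(0,1)$ is fixed, and the constants in $\asymp$ and $O(\cdot)$ depend only on $\varepsilon$.

**Example 1 (the upper end of (6)).** Let $Q$ be uniform on $\{-1,1\}^m$, and let $P$ be the point mass at $(1,\dots,1)$. Then $\sigma(2)=0$ and $\mathrm{KL}(P\|Q)=m\ln2$. The function $f(x)=m^{-1}\sum_jx_j$ shows that $\omega(m)=1$. Theorems 1 and 2 give $K_\varepsilon\asymp m$.

The recombinations contain $(1,\dots,1)$ with probability at least $1-m2^{-K}$, and then $\widehat P_K=P$. Self-normalized estimation can therefore need far fewer samples than estimation of the normalizing constant.

**Example 2 (the lower end of (6)).** Let each $Q_j$ be uniform on the integers modulo $2^m$, and let $P$ be $Q$ conditioned on $\sum_jx_j=0$. Again $\sigma(2)=0$ and $\mathrm{KL}(P\|Q)=m\ln2$. Now $M_Sw=1$ for every proper subset $S$, so $V_2(w)=2^{-m}(2^m-1)<1$. Hence $K_\varepsilon\le\lceil2/\varepsilon^2\rceil$.

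In both examples the spread lies in $[1,2]$, and the divergences are equal. So these two quantities alone cannot close the gap in (6).

**Example 3 (Markov random fields).** Let $w\propto\exp\{\sum_c\psi_c(x_c)\}$. Suppose that, for every $j$, the oscillations of the potentials involving coordinate $j$ sum to at most $\gamma$. Changing $x_S$ changes $w$ by a factor of at most $e^{\gamma|S|}$, so $M_Sw\le e^{\gamma|S|}$. Theorem 2 gives

$$K_\varepsilon=O\big(e^\gamma\min\{m,1+\mathrm{KL}(P\|Q)\}\big),$$

with no assumption of correlation decay.

**Example 4 (Gaussian targets).** Here Theorem 1 gives the exact order, as shown in Appendix D.

**Proposition 3.** *Let $Q=N(0,I)$ and $P=N(0,I+A)$ on $\mathbb R^m$, with $A$ symmetric and $\|A\|_{\rm op}\le1/2$. Then*

$$K_\varepsilon\asymp1+\sum_jA_{jj}^2+\Big(\sum_{i\ne j}A_{ij}^2\Big)^{1/2}.$$

The divergence is of order $\sum_{i,j}A_{ij}^2$. The part caused by wrong marginal variances is paid for linearly, while the part caused by ignored correlations costs only its square root. For instance, take a tridiagonal target covariance with unit diagonal and neighboring correlations $1/5$. It needs $K\asymp\sqrt m$ when the proposal has unit variances. By rescaling, it needs $K\asymp m$ when the proposal variances are $0.95$.

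## 4. Conclusion

We have shown that the sample size of product-form importance sampling is given by a trimmed variance, with dimension-free constants, and that it lies within a factor of order $1+\mathrm{KL}(P\|Q)$ of the spread. The constant-factor characterization concerns the normalizing constant and product proposals. For self-normalized estimates we obtain only the wider range. We have not treated the conditional proposals of [6], [7], and we have not optimized the powers of $\eta$.

## 5. Appendices

Appendix A proves Theorem 1 from four lemmas. Appendix B proves Theorem 2. Appendix C contains the proofs of Propositions 1 and 2, and Appendix D the Gaussian computation.

### 5.1. Appendix A: Theorem 1

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the array $(X_{j,k})$ under $H_0$ and $H_1$. Under $\mathbb P_0$ all entries are independent. Under $\mathbb P_1$ a vector $x\sim P$ occupies a uniformly random position $\mathbf k\in[K]^m$, and the other entries are independent draws from the $Q_j$.

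**Lemma 1.** *$\mathcal E(K)=\mathrm{TV}(\mathbb P_1,\mathbb P_0)$.*

*Proof.* Given the position $\mathbf k$, the array has density $w(X_{\mathbf k})$ with respect to $\mathbb P_0$. Averaging over $\mathbf k$ gives $d\mathbb P_1/d\mathbb P_0=\widehat Q_Kw$. ∎

**Lemma 2.** *$\tau(t)\le\omega(t)$.*

*Proof.* Fix $u>0$, and put $w_u=\min\{w,u\}$ and $\mathcal C=\{g:0\le g\le w_u\}$. The set $\mathcal C$ is closed, bounded and convex in $L^2(Q)$, hence weakly compact. The functional $2Qg-V_t(g)$ is concave and continuous, hence weakly upper semicontinuous. It therefore has a maximizer $g\in\mathcal C$.

Define $f=\sum_{S\ne\emptyset}t^{-|S|}g_S$. The first-order condition is

$$\langle1-f,\,g'-g\rangle\le0\qquad\text{for all }g'\in\mathcal C.$$

Taking $g'=0$ gives

$$\sum_St^{|S|}\|f_S\|^2=V_t(g)=\langle f,g\rangle\le Qg\le1.$$

Thus $g$ is admissible for $\tau(t)$, and $f$ is admissible for $\omega(t)$.

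Taking $g'=g+(w_u-g)\mathbf 1\{f<1\}$ shows that $g=w_u$ on $\{f<1\}$. Hence $Qw_u-Qg\le P(f\ge1)\le\omega(t)$, and so $\tau(t)\le1-Qw_u+\omega(t)$. Let $u\to\infty$. ∎

Let $\mu$ be the probability measure on $\mathbb C$ with density $e^{-|z|}/(2\pi)$. It is log-concave and rotation invariant, and $\int|z|^2d\mu=6$.

We use the Carbery–Wright inequality [17, Theorem 8 with $q=1$]. It states that there is a universal constant $C_0$ with the following property. For every log-concave random vector $\xi$ in $\mathbb R^n$, every real polynomial $R$ of degree at most $\ell$, and every $s>0$,

$$\mathbb E\big[|R(\xi)|^{1/\ell}\big]\cdot\Pr\big(|R(\xi)|^{1/\ell}\le s\big)\le C_0\,s.\tag{7}$$

**Lemma 3.** *Let $\xi\sim\mu^{\otimes n}$, and let $p$ be a complex polynomial on $\mathbb C^n$ of degree at most $d$, where $d\ge1$ and $p(0)\ne0$. Then, for every $\alpha>0$,*

$$\Pr\big(|p(\xi)|^{1/d}\le\alpha|p(0)|^{1/d}\big)\le C_0\alpha.$$

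*Proof.* For fixed $\xi$, the function $\zeta\mapsto|p(\zeta\xi)|^{1/d}$ is subharmonic on $\mathbb C$. Its average over $|\zeta|=1$ is therefore at least $|p(0)|^{1/d}$. By rotation invariance, $\mathbb E|p(\xi)|^{1/d}\ge|p(0)|^{1/d}$. Now apply (7) on $\mathbb R^{2n}$ with $R=|p|^2$ and $\ell=2d$. ∎

The next lemma is the main step. We would like to give the hidden entry of each coordinate a complex mark centered at one, and every other entry a mark centered at zero. After pooling with synthetic entries, this can be done exactly, without knowing which entry is hidden.

**Lemma 4.** *Fix $j$ and let $N=8K$. There is a randomized map from $(X_1,\dots,X_K)$ to points $Y=(Y_1,\dots,Y_N)$ and marks $z=(z_1,\dots,z_N)\in\mathbb C^N$ with the following properties.*

*(i) If the $X_k$ are i.i.d. $Q_j$, then the $Y_i$ are i.i.d. $Q_j$ and independent of $z$. Moreover $\mathbb E\sum_i|z_i|^2\le49K$.*

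*(ii) Suppose that $X_{k_0}=x$ for some fixed $k_0$ and $x$, and that the other $X_k$ are i.i.d. $Q_j$. Then there is a random index $I$ with $Y_I=x$ such that, conditionally on $(I,Y)$, the variables $z_i-\mathbf 1\{i=I\}$ are i.i.d. $\mu$.*

*Proof.* Let $\nu$ be the translate of $\mu$ by $1$. Its density with respect to $\mu$ is $h(z)=e^{|z|-|z-1|}$, which takes values in $[e^{-1},e]$.

Independently of the input, draw $z$ with density $N^{-1}\sum_ih(z_i)$ with respect to $\mu^{\otimes N}$. Put

$$\pi_i=\frac{h(z_i)}{\sum_lh(z_l)}\le\frac{e^2}{8K}<\frac1K .$$

Divide the circle $\mathbb R/\mathbb Z$ into consecutive half-open arcs of lengths $\pi_1,\dots,\pi_N$. Draw an independent uniform point $U$ on the circle, and let $J(k)$ be the index of the arc containing $U+k/K$. Every arc is shorter than $1/K$, so $J:[K]\to[N]$ is injective. Also $\Pr(J(k)=i\mid z)=\pi_i$ for every $k$. Set $Y_{J(k)}=X_k$, and fill the remaining $N-K$ positions with fresh draws from $Q_j$.

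In case (i), $Y$ has law $Q_j^{\otimes N}$ given $(z,J)$. The law of $z$ is a mixture of product measures, each with one factor $\nu$ and $N-1$ factors $\mu$. Hence $\mathbb E\sum_i|z_i|^2=6N+1\le49K$.

In case (ii), put $I=J(k_0)$. The joint density of $z$ and the event $\{I=i\}$ with respect to $\mu^{\otimes N}$ is

$$N^{-1}\sum_lh(z_l)\cdot\pi_i=N^{-1}h(z_i).$$

So, given $I$, the marks are independent, with $z_I\sim\nu$ and the others distributed as $\mu$. Given $(z,J)$, we have $Y_I=x$ and the other $Y_i$ are i.i.d. $Q_j$. This conditional law depends on $(z,J)$ only through $I$. Therefore $Y$ and $z$ are independent given $I$, which proves (ii). ∎

**Proof of the lower bound in (3).** Let $f$ be admissible for $\omega(t)$. Fix finite-valued versions of its components and take $f=\sum_{S\neq\emptyset}f_S$ pointwise. This does not change $P(f\ge1)$, because $P\ll Q$.

Apply Lemma 4 independently to each coordinate $j$, obtaining points $Y_{j,i}$ and marks $z_{j,i}$. We keep the notation $\mathbb P_0,\mathbb P_1$ for the laws that include this randomization. For $d\in[m]$ and $\alpha>0$, define

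$$F_d=\sum_{|S|=d}\ \sum_{\mathbf i\in[N]^S}f_S(Y_{\mathbf i})\prod_{j\in S}z_{j,i_j},\qquad \mathcal A=\Big\{\max_{d\in[m]}|F_d|^{1/d}>\alpha/2\Big\}.$$

*Under $\mathbb P_0$.* The variables $f_S(Y_{\mathbf i})$ are pairwise orthogonal and independent of the marks. The marks of different coordinates are independent. Thus

$$\mathbb E_0|F_d|^2=\sum_{|S|=d}\|f_S\|^2\prod_{j\in S}\mathbb E\sum_i|z_{j,i}|^2\le(49K)^d\,\|f^{=d}\|^2.$$

Put $\theta=196K/(\alpha^2t)$. If $\theta\le1$, Markov's inequality gives

$$\mathbb P_0(\mathcal A)\le\sum_{d=1}^m\theta^d\,t^d\|f^{=d}\|^2\le\theta.$$

The bound $\mathbb P_0(\mathcal A)\le\theta$ is trivial if $\theta>1$.

*Under $\mathbb P_1$.* Condition on the hidden vector $x$ and its position, and suppose that $f(x)\ge1$. Since $\sum_{d=1}^m2^{-d}<1$, there is a $d$ with $|f^{=d}(x)|\ge2^{-d}$.

Condition also on all the points $Y_{j,i}$ and on the indices $I_j$ of Lemma 4(ii). Then $z_{j,i}=\xi_{j,i}+\mathbf 1\{i=I_j\}$, where the $\xi_{j,i}$ are i.i.d. $\mu$. So $F_d=p(\xi)$ for a complex polynomial $p$ of degree at most $d$. At $\xi=0$, only the terms with $i_j=I_j$ for all $j\in S$ survive. Hence

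$$p(0)=\sum_{|S|=d}f_S(x_S)=f^{=d}(x),\qquad |p(0)|^{1/d}\ge\tfrac12.$$

By Lemma 3, the conditional probability of $\mathcal A^c$ is at most $C_0\alpha$. It follows that $\mathbb P_1(\mathcal A)\ge P(f\ge1)-C_0\alpha$.

*Combining the two bounds.* The same randomized map is used under both hypotheses, so it cannot increase total variation. Lemma 1 gives

$$\mathcal E(K)\ge\mathbb P_1(\mathcal A)-\mathbb P_0(\mathcal A)\ge P(f\ge1)-C_0\alpha-\frac{196K}{\alpha^2t}.$$

Choose $\alpha=6(K/t)^{1/3}$ and take the supremum over $f$. This proves the bound with $C=6C_0+6$.

**Proof of the upper bound in (3).** The claim is trivial if $K<t$. Otherwise, let $g$ be admissible for $\tau(t)$. Then $V_K(g)\le(t/K)V_t(g)\le t/K$. Since $g\le w$, formula (1) yields

$$\mathcal E(K)\le\mathbb E(1-\widehat Q_Kg)_+\le1-Qg+\mathbb E|\widehat Q_Kg-Qg|\le1-Qg+(t/K)^{1/2}.$$

Take the infimum over $g$.

**Proof of (4).** For $t=(C/\eta)^3K_\varepsilon$, Lemma 2 and (3) give $\tau(t)\le\varepsilon+\eta$. This is the left inequality.

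For the right inequality, take $K=\lfloor t_{\varepsilon-\eta}/\eta^2\rfloor+1\le2t_{\varepsilon-\eta}/\eta^2$ and $t=\eta^2K$. Then $t>t_{\varepsilon-\eta}$, so $\tau(t)\le\varepsilon-\eta$ and $\mathcal E(K)\le\varepsilon$. ∎

### 5.2. Appendix B: Theorem 2

The first lemma applies to every way of reweighting the recombinations.

**Lemma 5.** *Let $a_{\mathbf k}\ge0$, for $\mathbf k\in[K]^m$, be measurable functions of the array whose sum is at most one. Put $\lambda(B)=\mathbb E_0\sum_{\mathbf k}a_{\mathbf k}\mathbf 1_B(X_{\mathbf k})$. Then $P(B)-\lambda(B)\ge\sigma(K)$ for some measurable set $B$.*

*Proof.* Suppose that $B$ depends only on the coordinates in $S$. The sum defining $\lambda(B)$ is at most one. It vanishes unless one of the $K^{|S|}$ recombinations of those coordinates lies in $B$. Hence $\lambda(B)\le K^{|S|}Q(B)$.

It follows that $\lambda$ has a density $v$ with $M_Sv\le K^{|S|}$ for all $S$. The function $g=\min\{w,v\}$ is admissible for $\sigma(K)$. For $B=\{w>v\}$ we get $P(B)-\lambda(B)=1-Qg\ge\sigma(K)$. ∎

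We use Bonami's inequality [18, Theorem 9.21] in the following form. For independent uniform signs $\epsilon_j$, real coefficients $c_S$ and real $q\ge1$,

$$\mathbb E\Big|\sum_{|S|=d}c_S\prod_{j\in S}\epsilon_j\Big|^{2q}\le(2q-1)^{dq}\Big(\sum_{|S|=d}c_S^2\Big)^q.\tag{8}$$

**Lemma 6.** *Suppose that $0\le g\le e^D$ and that $M_Sg\le r^{|S|}$ for all $S$, including $S=\emptyset$. Then, for all $d\in[m]$ and $q\ge1$,*

$$\|g^{=d}\|^2\le e^{D/q}\big((1+r)(2q-1)\big)^d.$$

*Proof.* Let $X$ and $X'$ be independent with law $Q$. For $|S|=d$, form the signed sum over their recombinations,

$$\Delta_S=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,g_S(X_A,X'_{S\setminus A}).$$

Put $H=\sum_{|S|=d}\Delta_S$, $\ G=\sum_{|S|=d}\Delta_S^2$ and $U=H^2/G$, with $U=0$ when $G=0$.

Terms with $A\ne S$ have mean zero given $X$, so $\mathbb E[H\mid X]=g^{=d}(X)$. By the Cauchy–Schwarz inequality,

$$\|g^{=d}\|^4=\big(\mathbb E[g(X)H]\big)^2\le\mathbb E[g(X)G]\ \mathbb E[g(X)U].\tag{9}$$

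Given $X$, the terms of $\Delta_S$ are orthogonal functions of $X'$. Therefore

$$\mathbb E[g(X)\Delta_S^2]=\sum_{A\subseteq S}\mathbb E\big[(M_Ag)(X_A)\,g_S(X_A,X'_{S\setminus A})^2\big]\le(1+r)^d\|g_S\|^2.$$

Summing over $S$ gives $\mathbb E[g(X)G]\le(1+r)^d\|g^{=d}\|^2$.

Swapping $X_j$ with $X'_j$ preserves the law of $(X,X')$. It changes the sign of $\Delta_S$ when $j\in S$, and leaves $\Delta_S$ unchanged otherwise. Hence the family $(\Delta_S)$ has the same law as $(\Delta_S\prod_{j\in S}\epsilon_j)$, with signs independent of $(X,X')$. Applying (8) conditionally on $(X,X')$ gives $\mathbb EU^q\le(2q-1)^{dq}$. Since $Qg\le1$, Hölder's inequality yields

$$\mathbb E[g(X)U]\le\big(\mathbb E[g(X)U^q]\big)^{1/q}\le e^{D/q}(2q-1)^d.$$

Substitute both bounds into (9). ∎

**Proof of (5).** Apply Lemma 5 with $a_{\mathbf k}=K^{-m}w(X_{\mathbf k})/\max\{1,\widehat Q_Kw\}$. Then $\lambda\le P$, and the total mass of $\lambda$ is $\mathbb E\min\{\widehat Q_Kw,1\}=1-\mathcal E(K)$. So $P(B)-\lambda(B)\le\mathcal E(K)$ for every $B$, which proves the first inequality.

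Let $g$ be admissible for $\sigma(r)$. Then $g\le r^m$, and $\|g_S\|^2\le\|M_Sg\|^2\le r^{|S|}Qg\le r^{|S|}$. For $t=2mr$ this gives

$$V_t(g)\le(1+r/t)^m-1\le e^{1/2}-1<1,$$

which proves the second inequality.

Finally, put $g'=g\,\mathbf 1\{w\le e^D\}$, so that $Qg'\ge Qg-P(\ln w>D)$. Lemma 6 with $q=1+D$ gives $\|(g')^{=d}\|^2\le e\,(4r(1+D))^d$. For $t=16r(1+D)$ we obtain $V_t(g')\le e\sum_{d\ge1}4^{-d}<1$. This proves the third inequality.

**Proof of (6).** The left inequality follows from $\sigma(K_\varepsilon)\le\mathcal E(K_\varepsilon)\le\varepsilon$.

For the right inequality, fix $r>r_{\varepsilon-2\eta}$. By (3) and (5), $\mathcal E(K)\le\varepsilon$ whenever $K\ge2mr/\eta^2$.

Suppose next that $\kappa=\mathrm{KL}(P\|Q)$ is finite. Since $-w\ln w\le1$, we have $\int(\ln w)_+\,dP\le1+\kappa$. With $D=(1+\kappa)/\eta$, Markov's inequality gives $P(\ln w>D)\le\eta$. Also $1+D\le2D$. By (3) and (5), $\mathcal E(K)\le\varepsilon$ whenever $K\ge32r(1+\kappa)/\eta^3$.

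Round the smaller of the two sufficient values up to an integer, and let $r$ decrease to $r_{\varepsilon-2\eta}$. ∎

### 5.3. Appendix C: Propositions 1 and 2

**Proof of Proposition 1.** Put $r=e^{\Lambda+s}$ and

$$g=w\,\mathbf 1\{M_Sw\le r^{|S|}\text{ for all }S\}.$$

By assumption, $Qg\ge1-\beta$. For each $S$ we have $M_Sg\le(M_Sw)\mathbf 1\{M_Sw\le r^{|S|}\}\le r^{|S|}$. Thus $\sigma(r)\le\beta$, which gives the upper bound.

For the lower bound, let $S$ attain $\Lambda$, and put $B=\{M_Sw\ge e^{(\Lambda-s)|S|}\}$. Then $P(B)\ge1-\beta$ and $Q(B)\le e^{-(\Lambda-s)|S|}$. For any $r\ge1$ and any $g$ admissible for $\sigma(r)$,

$$1-Qg\ge\int_B(w-g)\,dQ\ge1-\beta-(re^{s-\Lambda})^{|S|}.$$

The right side exceeds $\varepsilon$ when $re^{s-\Lambda}<1-\beta-\varepsilon$. ∎

**Proof of Proposition 2.** The lower bound is Lemma 5, applied to the self-normalized weights with $\varphi=\mathbf 1_B$.

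For the upper bound we may assume $K\ge t$. Let $g$ be admissible for $\tau(t)$. The right side of (2) is monotone on nonnegative functions, so $V_t(g\varphi)\le(Qg)^2+V_t(g)\le2$. Splitting $w\varphi=g\varphi+(w-g)\varphi$ and using (1), we obtain

$$\mathbb E\big|\widehat Q_K(w\varphi)-P\varphi\big|\le2(1-Qg)+(2t/K)^{1/2}.$$

Moreover $|\widehat P_K\varphi-\widehat Q_K(w\varphi)|\le|1-\widehat Q_Kw|$, and the right side has mean $2\mathcal E(K)$. Add the two bounds, take the infimum over $g$, and apply (3). ∎

### 5.4. Appendix D: Proposition 3

Put $a=\sum_jA_{jj}^2$, $\ b_i=\sum_{j\ne i}A_{ij}^2$ and $b=(\sum_ib_i)^{1/2}$. The operator norm assumption gives $A_{ii}^2+b_i\le1/4$.

**Upper bound.** The eigenvalues of each principal submatrix $A_{SS}$ lie in $[-1/2,1/2]$. A Gaussian integral gives

$$\|M_Sw\|^2=\det(I-A_{SS}^2)^{-1/2}\le\exp\{\|A_{SS}\|_F^2\}.$$

Let $t=8(1+a+b)$, and let $\chi_j$ be independent Bernoulli variables of mean $1/t$. For a uniformly random subset $T$ of $[m]$,

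$$\sum_{i\ne j}A_{ij}^2\chi_i\chi_j=4\,\mathbb E_T\sum_{i\in T,\,j\notin T}A_{ij}^2\chi_i\chi_j.$$

By (2) and Jensen's inequality,

$$1+V_t(w)\le\max_T\ \mathbb E\exp\Big\{\sum_jA_{jj}^2\chi_j+4\sum_{i\in T,\,j\notin T}A_{ij}^2\chi_i\chi_j\Big\}.$$

We use the bound $\mathbb Ee^{u\chi_j}\le e^{2u/t}$, valid for $0\le u\le1$. First integrate the $\chi_j$ with $j\notin T$, whose coefficients are at most $A_{jj}^2+4b_j\le1$. This leaves each $\chi_i$ with $i\in T$ a coefficient of at most $A_{ii}^2+8b_i/t\le1$. Integrating these as well gives

$$1+V_t(w)\le\exp\{2a/t+16b^2/t^2\}\le e^{1/2}<2.$$

Thus $\tau(t)=0$, and (3) gives $K_\varepsilon\le\lceil t/\varepsilon^2\rceil$.

**Lower bound.** Let $B$ be either the diagonal part of $A$, with $d=1$, or its off-diagonal part, with $d=2$. Put $v=\|B\|_F^2$, so that $v^{1/d}$ equals $a$ or $b$, respectively. It suffices to bound $K_\varepsilon$ below by a multiple of $v^{1/d}$. Since $K_\varepsilon\ge1$, we may assume $v\ge36/(1-\varepsilon)$.

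Define

$$f(x)=2\,(x^\top Bx-\mathrm{tr}\,B)/v.$$

Then $f=f^{=d}$ and $\|f\|^2=8/v$. So $f$ is admissible for $\omega(t)$ with $t=(v/8)^{1/d}\ge1$.

Under $P$, the mean of $f$ is $2\,\mathrm{tr}(BA)/v=2$, and its variance is $8v^{-2}\,\mathrm{tr}\{(B(I+A))^2\}\le18/v$. Chebyshev's inequality gives

$$P(f\ge1)\ge1-18/v\ge(1+\varepsilon)/2.$$

By (3), $K_\varepsilon\ge\big((1-\varepsilon)/(2C)\big)^3(v/8)^{1/d}$. ∎
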